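# Equivalent feature sets can be enumerated efficiently at nearly all tolerance levels

Claude

*Autonomous unpublished manuscript*

**Abstract** A feature selection problem can have many equivalent solutions. The general algorithms known to find all of them have no running time bound that is polynomial in the size of their output. We quantify the assumption behind these algorithms, local composition, by a constant $K$, and show that the difficulty is then confined to a small set of tolerance levels. Given $p$ features, a budget $M$ and a number $\eta$, a randomized forward–backward algorithm returns $M$ solutions, or all solutions if there are fewer, in time $(pM)^{O(K\log(1/\eta))}$. This holds at every loss threshold outside a set of measure $\eta$. Solutions may be arbitrarily large, dependencies arbitrarily weak, and features exact copies of each other. The exponent is optimal up to a constant factor, and zero tolerance can require exponential time. The result covers all real-valued monotone submodular scores, for which the known general bounds are quasi-polynomial and restrict the range of the score. For ridge and elastic net models with a fixed ridge penalty, we also give a deterministic algorithm with polynomial delay on every standardized dataset and at every threshold.

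**Keywords** Feature selection · Multiple solutions · Markov boundaries · Enumeration

## 1 Introduction

When feature selection is used to understand a system, reporting one feature set can hide others that explain the outcome equally well. An analyst therefore wants the full list of equivalent solutions, with a guarantee that none is missing. The list can be exponentially long, so the appropriate goal is a running time polynomial in the number of features and the number of solutions returned.

The problem goes back at least to the minimal adequate subsets of Aitkin (1974) and the search procedure of Edwards and Havránek (1987). Later methods find some of the solutions efficiently (Lagani et al. 2017; Pantazis et al. 2017). TIE* (Statnikov et al. 2013) and TMFBS (Borboudakis and Tsamardinos 2021) provably find all of them. When built on forward–backward selection, both rely on the *local composition* property, which is what lets greedy search find one solution. Their cost, however, depends on the number of candidates explored, which can far exceed the number of solutions. This leaves open whether the property that makes one solution easy to find also makes all solutions easy to find.

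We answer this question as follows. In Sect. 2 we define solutions relative to a loss threshold and quantify local composition. In Sect. 3 we prove the main result: for a fixed composition constant, enumeration takes polynomial time at all thresholds outside an arbitrarily small fraction. In Sect. 4 we show that the exponent is optimal and that neither the exceptional thresholds nor the constant can be dispensed with. Exact equivalence, the setting of the existing theory, can be one of the exceptional cases. In Sect. 5 we remove the exceptional set for penalized linear and logistic models, and obtain polynomial delay.

## 2 Preliminaries

The features are $F=\{1,\dots,p\}$ with $p\ge2$, and the target is $T$. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$.

### 2.1 The multiple feature selection problem with a tolerance

A **loss** is a function $Q$ on subsets of $F$ that does not increase when features are added. Examples are the conditional entropy $H(T\mid S)$ and the optimal training loss of a model. For $Z\subseteq W$, let
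$$\Delta(Z,W)=Q(Z)-Q(W)\ge0 .$$
Except in Sect. 5, we scale $Q$ to take values in $[0,1]$.

**Definition 1** (*Solution*) A set $S$ is **$\tau$-adequate** if $Q(S)\le\tau$. A **$\tau$-solution** is an inclusion-minimal $\tau$-adequate set. The number of $\tau$-solutions is $N(\tau)$.

The **tolerance** is $\tau-Q(F)$. For any two solutions, both $|Q(S)-Q(S')|$ and $\Delta(S,S\cup S')$ are at most the tolerance. These are approximate versions of the performance and information equivalence of Borboudakis and Tsamardinos (2021). For conditional entropy and zero tolerance, the solutions are the Markov boundaries of $T$. The adequate sets of minimum cardinality are always among the solutions.

The **backward phase** $\mathrm{Back}_\tau(X)$ scans a $\tau$-adequate set $X$ in increasing order and deletes each feature whose removal preserves adequacy. It returns a $\tau$-solution. For a family $\mathcal Y$, let $\mathrm{Back}_\tau(\mathcal Y)$ be the set of distinct results obtained from its $\tau$-adequate members.

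An evaluation of $Q$, an arithmetic operation, a comparison and a uniform random draw each count as one step.

### 2.2 A quantitative form of local composition

Local composition states that $T\perp A\mid Z$ and $T\perp B\mid Z$ imply $T\perp A\cup B\mid Z$. We only need to quantify the case where $B$ is a single feature.

**Definition 2** (*$K$-composition*) For $K\ge2$, a loss satisfies $K$-composition if, for all $Z\subseteq W$ and $y\notin W$,
$$\Delta(Z,W+y)\le K\max\{\Delta(Z,W),\ \Delta(Z,Z+y)\}.\tag{1}$$

For the conditional entropy of a finite distribution, (1) holds for some $K$ exactly when local composition holds, as one sees by adding the features of $B$ one at a time. In the following cases $K$ does not depend on $p$.

- If $1-Q$ is submodular, then $\Delta(W,W+y)\le\Delta(Z,Z+y)$, so $K=2$. This covers conditional entropy in naive Bayes models (Krause and Guestrin 2005). It also covers the fraction of edges of a hypergraph that $S$ misses, such as the fraction of differently labelled pairs of samples that $S$ fails to distinguish.
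- For ridge-penalized linear and logistic regression on standardized features, $K$ depends only on the penalty (Lemma 3).
- Adding exact copies of features preserves $K$, if a copy is treated as the original when evaluating $Q$. Indeed, (1) is trivial when $W$ already contains a copy of $y$, and otherwise reduces to the original inequality.

## 3 An algorithm for nearly all thresholds

Fix $\tau$ and a list $L$ of known $\tau$-solutions. A set is **new** if it is $\tau$-adequate and contains no member of $L$. The list is incomplete exactly when a new set exists, and the backward phase turns any new set into a missing solution. The **gap** of a set $Y$ is $Q(Y)-\tau$.

### 3.1 A forward step guided by known solutions

For a set $Y$ with gap $g$, let
$$U(Y)=Y\cup\{i:\Delta(Y,Y+i)<g/K\}.$$
If $g\le0$, then $U(Y)=Y$ and $Y$ has no successors. If $g>0$, the **successors** of $Y$ are:

- the sets $Y+i$ with $i\notin U(Y)$;
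- the sets $Y\cup(S-i)$ with $S\in L$ and $i\in(S\cap U(Y))\setminus Y$.

The first kind is an ordinary greedy step. The second adds a known solution, leaving out one feature that is currently of little use. There are at most $p(|L|+1)$ successors.

**Lemma 1** *Every successor of $Y$ has gap at most $(1-1/K)g$. If $X$ is an inclusion-maximal new set and $Y\subseteq X$, then $U(Y)$ is new or $X$ contains a successor of $Y$.*

*Proof* The gap bound is immediate for the first kind of successor. For $W=Y\cup(S-i)$, the set $W+i$ contains $S$, so $\Delta(Y,W+i)\ge g$. Since $\Delta(Y,Y+i)<g/K$, inequality (1) forces $\Delta(Y,W)\ge g/K$.

For the second claim, if $g\le0$ then $U(Y)=Y$ is new. Suppose that $g>0$ and $U(Y)\ne X$. If some $i\in X$ lies outside $U(Y)$, take the successor $Y+i$. Otherwise there is $i\in U(Y)\setminus X$. By maximality, $X+i$ contains some $S\in L$. Then $i\in S$, and the successor $Y\cup(S-i)$ lies in $X$. ∎

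### 3.2 Using other thresholds to limit the search

Lemma 1 reduces gaps geometrically, but the number of sets grows geometrically as well. To control it, we periodically run the backward phase at a random, slightly looser threshold $\sigma$. This merges the current sets into at most $N(\sigma)$ sets. Gaps remain at most $\sigma-\tau$, and subsets of $X$ remain subsets of $X$.

Merging can fail because too many distinct sets remain. Such a failure produces many $\sigma$-solutions, and so solves the problem at threshold $\sigma$. Accordingly, when the search at $\tau$ fails, we run it at random stricter thresholds and collect $\tau$-solutions from the sets it visits.

Given an integer budget $M\ge1$ and $0<\eta\le1/2$, set $\varepsilon=\eta/24$, $\ell_k=2^{-k-1}$ and
$$d=\Big\lceil K\ln\frac2\varepsilon\Big\rceil,\qquad R=p+\Big\lceil\log_2\frac1\varepsilon\Big\rceil,\qquad q=\Big\lceil\frac1\varepsilon\ln\frac{MR}\varepsilon\Big\rceil,\qquad \rho_0=\frac{\varepsilon}{2MR^2q}.$$

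**Algorithm 1** SEARCH($\tau$)

Start with $L=\emptyset$ and an empty **archive**. While $|L|<M$, perform the following **round**.

1. Set $\mathcal Y=\{\emptyset\}$.
2. For each **stage** $k=0,\dots,R-1$:
   - (a) Repeat $d$ times: if $U(Y)$ is new for some $Y\in\mathcal Y$, add $\mathrm{Back}_\tau(U(Y))$ to $L$ and end the round; otherwise replace $\mathcal Y$ by the family of all successors of its members.
   - (b) Add the members of $\mathcal Y$ to the archive. Draw $q$ independent uniform thresholds from $[\tau,\tau+\ell_k]$.
   - (c) Take the first draw $\sigma$ for which all members of $\mathcal Y$ are $\sigma$-adequate and $|\mathrm{Back}_\sigma(\mathcal Y)|\le M$. Replace $\mathcal Y$ by $\mathrm{Back}_\sigma(\mathcal Y)$. If there is no such draw, **fail**.
3. If some $Y\in\mathcal Y$ is not $\tau$-adequate, **fail**.
4. If some $Y\in\mathcal Y$ is new, add $\mathrm{Back}_\tau(Y)$ to $L$. Otherwise **return** $L$.

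When $|L|=M$, **return** $L$. The archive remains available after a failure.

**Algorithm 2** ENUMERATE($\tau$)

1. Run SEARCH($\tau$). Unless it fails, return its output.
2. Repeat the following **trial** $\lceil\rho_0^{-1}\ln(1/\varepsilon)\rceil$ times. Draw $k$ uniformly from $\{0,\dots,R-1\}$ and $\tau'$ uniformly from $[\tau-\ell_k,\tau]$. Run SEARCH($\tau'$), and let $\mathcal A$ be its archive. If $|\mathrm{Back}_\tau(\mathcal A)|>M$, return $M$ of these sets.
3. **Fail**.

Both procedures are defined for every real threshold.

### 3.3 Theoretical properties

We need one fact about sets of thresholds. Its proof is the covering argument behind the Hardy–Littlewood maximal inequality. Here $|\cdot|$ denotes Lebesgue measure.

**Lemma 2** *Let $\Gamma\subseteq\mathbb R$ be measurable. Call $\tau\in\Gamma\cap[0,1]$ isolated if $|\Gamma\cap[\tau,\tau+\ell_k]|<2\varepsilon\ell_k$ for some $k\in\{0,\dots,R-1\}$. The isolated points have measure at most $8\varepsilon$.*

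*Proof* Enlarging the interval slightly, each isolated point lies in an open interval $I\subseteq(-1/4,7/4)$ with $|\Gamma\cap I|<2\varepsilon|I|$. Let $C$ be a compact set of isolated points, and take a minimal finite cover of $C$ by such intervals. No point lies in three of them, so their total length is at most $4$. Since $C\subseteq\Gamma$, we get $|C|\le8\varepsilon$. Inner regularity of Lebesgue measure gives the claim. ∎

**Theorem 1** *Let $Q$ satisfy $K$-composition, and let $M\ge1$ and $0<\eta\le1/2$.*

*(a) Algorithm 2 always stops within $(pM)^{O(K\log(1/\eta))}$ steps.*

*(b) It either reports failure or returns exactly $\min\{M,N(\tau)\}$ distinct $\tau$-solutions.*

*(c) There is a set $E\subseteq[0,1]$ of measure at most $\eta$, depending on $Q$ and the parameters, such that the failure probability is at most $1/2$ for every $\tau\in[0,1]\setminus E$.*

Thus a returned list with fewer than $M$ members is certainly complete. Outside $E$, repetition makes the failure probability exponentially small.

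*Proof* **Running time.** Each stage starts with at most $M$ sets, so it never holds more than $M(p(M+1))^d$. A search has at most $M$ rounds of $R$ stages. The numbers $R$, $q$ and $1/\rho_0$ are polynomial in $p$, $M$ and $1/\eta$. This proves (a).

**Correctness.** All returned sets are distinct $\tau$-solutions. A list of fewer than $M$ sets can only come from step 4 of SEARCH($\tau$).

Suppose that $L$ is incomplete at the start of a round, and fix a maximal new set $X$. Until the round ends, some member of $\mathcal Y$ is contained in $X$. This holds initially, is preserved in step 2(a) by Lemma 1, and is preserved in step 2(c) because the backward phase only deletes features. If step 4 is reached, that member is adequate and hence new. So step 4 never returns an incomplete list, which proves (b).

**Failure probability.** Let $\varphi(\tau,\sigma)$ be the probability that the archive $\mathcal A$ of SEARCH($\tau$) satisfies $|\mathrm{Back}_\sigma(\mathcal A)|>M$. This function is measurable, because all branching depends on finitely many linear inequalities in the thresholds. One trial of ENUMERATE($\sigma$) succeeds with probability
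$$\rho(\sigma)=\frac1R\sum_{k=0}^{R-1}\frac1{\ell_k}\int_{\sigma-\ell_k}^{\sigma}\varphi(\tau,\sigma)\,d\tau .$$
Define $\Gamma=\{\sigma:\rho(\sigma)<\rho_0\}$.

Now take $\tau$ uniform in $[0,1]$, and regard all $MRq$ potential draws of SEARCH($\tau$) as made in advance. We bound the probabilities of five events.

1. *$\tau\notin\Gamma$ and all trials fail.* By the choice of the number of trials, this has probability at most $\varepsilon$.

2. *Some value of $Q$ lies in $(\tau,\tau+2^{-R}]$.* This has probability at most $2^{p-R}\le\varepsilon$.

3. *$\tau$ is an isolated point of $\Gamma$.* By Lemma 2, this has probability at most $8\varepsilon$.

4. *$\tau\in\Gamma$ is not isolated, but some stage $k$ of some round has no draw in $\Gamma\cap[\tau+\varepsilon\ell_k,\tau+\ell_k]$.* Each draw lands in this set with probability at least $\varepsilon$. The event therefore has probability at most $MR(1-\varepsilon)^q\le\varepsilon$.

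5. *Some draw $\sigma$ in step 2(b) satisfies $\sigma\in\Gamma$ and $|\mathrm{Back}_\sigma(\mathcal Y)|>M$.* Fix one potential draw, belonging to stage $k$. Given $\tau$, the history before that step is independent of the draw, and $\mathcal Y$ is part of the archive. The probability for this draw is therefore at most
$$\int_0^1\frac1{\ell_k}\int_\tau^{\tau+\ell_k}\mathbf 1_\Gamma(\sigma)\varphi(\tau,\sigma)\,d\sigma\,d\tau\ \le\int_{\Gamma\cap[0,3/2]}R\rho(\sigma)\,d\sigma\ \le 2R\rho_0,$$
where we exchanged the order of integration. Summing over all draws gives at most $2MR^2q\rho_0=\varepsilon$.

Suppose that none of these events occurs. If $\tau\notin\Gamma$, then either the initial search or a trial succeeds.

If $\tau\in\Gamma$, we show that SEARCH($\tau$) does not fail. At the start of stage $k$, all gaps are at most $2\ell_k$. For $k=0$ this holds because $Q\le1$, and for later stages it follows from step 2(c). After step 2(a), Lemma 1 bounds all gaps by $2\ell_ke^{-d/K}\le\varepsilon\ell_k$.

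As events 3 and 4 do not occur, some draw $\sigma\in\Gamma$ is at least $\tau+\varepsilon\ell_k$, so all members of $\mathcal Y$ are $\sigma$-adequate. As event 5 does not occur, this draw qualifies in step 2(c). After the last stage all gaps are at most $2^{-R}$. As event 2 does not occur, none is positive, and step 3 does not fail.

The failure probability averaged over $\tau$ is thus at most $12\varepsilon=\eta/2$. By Markov's inequality, it exceeds $1/2$ on a set of measure at most $\eta$. ∎

The guarantee is also meaningful for small tolerances. Suppose that the tolerance is drawn uniformly from $[\delta,2\delta]$. With $\eta=\delta/100$, the threshold avoids $E$ with probability at least $0.99$, and the exponent is $O(K\log(1/\delta))$.

At a small cost, one exceptional set serves all budgets.

**Corollary 1** *There is a single set of measure at most $\eta$ outside which the guarantee of Theorem 1 holds for all $M\ge16$, with exponent $O(K(\log(1/\eta)+\log\log\log M))$.*

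*Proof* Apply Theorem 1 with $M_j=2^{2^j}$ and $\eta_j=\eta/(2j^2)$ for $j\ge1$, and take the union of the exceptional sets. Given $M$, use the least $M_j\ge M$, which is at most $M^2$, and keep at most $M$ solutions. ∎

### 3.4 Relation to existing enumeration results

The closest earlier result is due to Boros et al. (2003). For an integer-valued monotone submodular score that vanishes on the empty set, and an integer threshold $t$, they bound the number of maximal inadequate sets by $(pN)^{\log t}$. With the dualization algorithm of Fredman and Khachiyan (1996), this gives quasi-polynomial enumeration when $t$ is quasi-polynomial. Elbassioni (2024) treats real-valued functions under a restriction on their range relative to their smallest increment.

Lemma 1 is related to that inequality, and its proof follows the container method of Kleitman and Winston (1982). Randomizing a parameter to avoid worst cases is the idea of smoothed analysis (Spielman and Teng 2004). Here the data are arbitrary and only the threshold varies. The exchange of sets between thresholds is what makes the running time polynomial and independent of the values of $Q$.

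For an example outside regression, take $Q(S)$ to be the fraction of edges of a hypergraph missed by $S$. The solutions are the minimal approximate hitting sets (Vinterbo and Øhrn 2000). At $\tau=0$ this is hypergraph dualization, which has no output-polynomial algorithm under the Exponential Time Hypothesis (Kobayashi et al. 2026). For any given budget, Theorem 1 gives polynomial time at 99% of the thresholds, on every hypergraph.

## 4 Lower bounds

Both constructions below hide one solution among sets that avoid a few known pairs, a device used by Lawler et al. (1980).

### 4.1 Optimality of the exponent

**Theorem 2** *Consider algorithms that access $Q$ only by evaluating it. The following hold even if $Q(S)=H(T\mid S)$ for a finite distribution with binary $T$.*

*(a) Let $K\ge2$, $\eta\le1/16$, $t=\lfloor\frac K4\log_2\frac1\eta\rfloor$, $p=tm$ with $m\ge t$, and $M=p^2$. Any algorithm satisfying Theorem 1(b,c) makes at least $m^t=(pM)^{\Omega(K\log(1/\eta))}$ evaluations in the worst case.*

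*(b) Let $p\ge4$ be even. Any algorithm that lists all Markov boundaries under $2$-composition makes at least $2^{p/2}$ evaluations on some distribution with only $p/2$ boundaries.*

*Proof* Split the features into $t\ge2$ blocks of size $m$, and let $a=1-1/K$. Set $Q_0(S)=0$ if $S$ contains two features from one block, and $Q_0(S)=a^{|S|}$ otherwise. A *transversal* is a set with exactly one feature from each block. For a transversal $B$, let $Q_B$ agree with $Q_0$, except that $Q_B(B)=0$.

Each of these functions is a loss. Each satisfies $\Delta(Z,Z+y)\ge Q(Z)/K$ for $y\notin Z$, which implies (1). For $0\le\tau<a^t$, the solutions of $Q_0$ are the pairs within blocks, and $Q_B$ has the additional solution $B$. A run that declares the list for $Q_0$ complete must have evaluated all $m^t$ transversals. Otherwise the same run would be wrong for some $Q_B$.

For (a), we have $a^t\ge4^{-t/K}\ge\sqrt\eta>\eta$, so some $\tau\in[0,a^t)$ is not exceptional for $Q_0$. A successful run at this $\tau$ returns fewer than $M$ sets, thereby declaring the list complete. Also $m^t\ge p^{t/2}$. For (b), take $K=m=2$, $t=p/2$ and $\tau=0$.

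It remains to realize these losses as conditional entropies. Any loss with $Q(\emptyset)=1$ can be realized by secret sharing (see Farràs et al. 2017). Let $T$ be a fair bit, let $\Lambda$ be independent and uniform on $[0,1)$, and put $\mathcal B=\{A:Q(A)\le\Lambda\}$. Independently for each $A\in\mathcal B$, assign to its members uniformly random bits whose parity is $T$. Each feature reports $\mathcal B$ and its own bits. Given $\mathcal B$, a set $S$ determines $T$ if $S\in\mathcal B$, and is independent of $T$ otherwise. Hence $H(T\mid S)=\Pr(\Lambda<Q(S))=Q(S)$. ∎

Two evaluations answer a conditional independence query about $T$. Part (b) therefore gives an exponential lower bound for every method that uses only such queries, including TMFBS and TIE* instantiated with them, whatever pruning rules are added.

### 4.2 Necessity of a quantitative assumption

All Gaussian distributions satisfy local composition. Without a bound on $K$, they can nevertheless be hard throughout a fixed interval of thresholds.

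We use the following result of Berman and Karpinski (1999). There are constants $0<a<b<1$ for which it is NP-hard to distinguish cubic graphs whose maximum cut contains at most a fraction $a$ of the edges from those where it contains at least a fraction $b$.

**Theorem 3** *Let $J=[\frac1{2+b},\frac1{2+a})$. Given a rational Gaussian covariance matrix with $\operatorname{var}T=1$, let $Q(S)=\operatorname{var}(T\mid S)$. It is NP-hard to distinguish the following cases:*

- *at every $\tau\in J$, the solutions are exactly $p/2$ given pairs;*
- *at every $\tau\in J$, there is also another solution.*

*This holds even if all eigenvalues of the feature correlation matrix are at least $1/p$.*

*Proof* Take a cubic graph on $t\ge4$ vertices with Laplacian $\mathcal L$. The matrix $P=(I+\mathcal L/6)^{-1}$ has eigenvalues in $[1/2,1]$, so $tP-I\succeq0$. Create $p=2t$ features, indexed by a vertex $i$ and a sign $s$. Each equals $T$ plus noise. The noise is independent of $T$ and has covariance
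$$\Sigma_{(i,s),(j,s')}=ss'(tP-I)_{ij}+\mathbf 1[(i,s)=(j,s')].$$
Since $\Sigma\succeq I$ and feature variances are at most $t+1$, the eigenvalue claim follows. Moreover,
$$Q(S)=\big(1+\mathbf 1^\top\Sigma_{SS}^{-1}\mathbf 1\big)^{-1}.$$

A single feature has loss greater than $1/2$. For the two features of one vertex, $\Sigma_{SS}\mathbf 1=\mathbf 1$, so the loss is $1/3$. These pairs are thus solutions throughout $J$.

Another solution exists exactly when some transversal $\{(i,s_i):1\le i\le t\}$ is adequate. For such a set,
$$\mathbf 1^\top\Sigma_{SS}^{-1}\mathbf 1=s^\top(I+\mathcal L/6)s/t=1+c(s),$$
where $c(s)$ is the fraction of edges cut by $s$. It is adequate exactly when $c(s)\ge1/\tau-2$. For $\tau\in J$, this bound lies in $(a,b]$. ∎

## 5 Polynomial delay for penalized models

We now consider losses of the form
$$Q(S)=\min\{G(\beta)+\alpha\|\beta\|_1:\operatorname{supp}\beta\subseteq S\},\qquad\alpha\ge0,$$
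with minimizer $\beta^S$. Let $G$ be differentiable, and write $D(u,v)=G(u)-G(v)-\langle\nabla G(v),u-v\rangle$.

**Assumption 1** There is $0<\lambda\le1$ such that $D(u,v)\ge\frac\lambda2\|u-v\|_2^2$ and $D(v+te_i,v)\le t^2/2$ for all $u,v,t,i$.

For standardized features, take the mean logistic loss or half the mean squared error, plus the ridge penalty $\frac\mu2\|\beta\|_2^2$. After division by $1+\mu$, the assumption holds with $\lambda=\mu/(1+\mu)$ on every dataset. Smoothness is required only along coordinates, so the condition number may grow with $p$. In this section, fitting a model and evaluating a gradient also count as single steps.

### 5.1 Properties of the loss

The assumption gives
$$0\le D(u+te_i,v)\le D(u,v)+t\big(\nabla_iG(u)-\nabla_iG(v)\big)+t^2/2.\tag{2}$$
The optimality conditions are $-\nabla_iG(\beta^W)\in\alpha\,\partial|\beta_i^W|$ for $i\in W$. For $Z\subseteq W$ they imply $D(\beta^Z,\beta^W)\le\Delta(Z,W)$. Using strong convexity, and minimizing (2) over $t$, we obtain
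$$\|\beta^Z-\beta^W\|_2^2\le\frac2\lambda\Delta(Z,W),\qquad\|\nabla G(\beta^Z)-\nabla G(\beta^W)\|_\infty^2\le2\Delta(Z,W).\tag{3}$$
The optimality conditions also give
$$\Delta(W-i,W)\le\frac{(\beta_i^W)^2}2\quad(i\in W),\qquad\Delta(W,W+i)\le\frac{(|\nabla_iG(\beta^W)|-\alpha)_+^2}{2\lambda}\quad(i\notin W).\tag{4}$$
For the first bound, set coordinate $i$ to zero; the linear change in $G$ cancels the change in the penalty. For the second, strong convexity shows that a vector supported on $W+i$ with $i$th coordinate $t$ has objective at least $Q(W)+t\nabla_iG(\beta^W)+\alpha|t|+\lambda t^2/2$. Minimizing over $t$ gives the bound.

**Lemma 3** *Let $K=5/\lambda$. Then $Q$ satisfies $K$-composition. For all $Z\subseteq W$ and $y\notin W$,*
$$\Delta(Z,W+y)\le K\max\{\Delta(Z+y,W+y),\ \Delta(W,W+y)\},\tag{5}$$
*and for all $Z\subseteq W$,*
$$\sum_{i\in W\setminus Z}\Delta(W-i,W)\le\Delta(Z,W)/\lambda.\tag{6}$$

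*Proof* Let $s$ be the maximum in (1). Since $|\nabla_yG(\beta^{Z+y})|\le\alpha$, two uses of (3) give $|\nabla_yG(\beta^W)|\le\alpha+2\sqrt{2s}$. By (4), $\Delta(W,W+y)\le4s/\lambda$, which yields (1).

Now let $s$ be the maximum in (5). Since $\beta^W_y=0$, two uses of (3) give $|\beta_y^{Z+y}|\le2\sqrt{2s/\lambda}$. By (4), $\Delta(Z,Z+y)\le4s/\lambda$, which yields (5).

Summing the first bound of (4) over $W\setminus Z$ and applying (3) gives (6). ∎

### 5.2 The algorithm

Let $S$ be a solution and $y\in S$. Put $Y=S-y$ and $g=Q(Y)-\tau>0$, and let $\theta$ be the power of two with $\sqrt g/(2K)<\theta\le\sqrt g/K$. The **candidates** of $S$ are the sets
$$Y\cup A\cup\{i\le j:|\nabla_iG(\beta^Y+\theta z)|\le\alpha+\theta\},\tag{7}$$
over all choices of $y\in S$, $A\subseteq F$ with $|A|\le K^3$, $j\in\{0,\dots,p\}$, and $z\in\mathbb Z^p$ with $\|z\|_1\le16K^2$. In words, we drop a feature, perturb a few coefficients, and add features by screening the gradient.

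**Algorithm 3**

1. If $F$ is inadequate, stop. Otherwise place $\mathrm{Back}_\tau(F)$ in a queue.
2. While the queue is nonempty, remove a solution $S$ and output it. Apply the backward phase to each adequate candidate of $S$, and enqueue every result not seen before.

**Theorem 4** *Under Assumption 1, Algorithm 3 outputs every $\tau$-solution exactly once, for every $\tau$. It takes $p^{O(\lambda^{-3})}$ steps before the first output, between consecutive outputs, and after the last.*

*Proof* Each solution has $p^{O(\lambda^{-3})}$ candidates. Storing the solutions seen so far in a trie gives the delay bound. For completeness, it suffices to show that every nonempty incomplete list $L$ has a member with a new candidate.

Call $(S,y)$ *critical* if $y\in S\in L$ and $S-y$ is contained in a new set. Such a pair exists: a maximal new set is not $F$, and adding any feature to it completes a member of $L$. Choose a critical pair minimizing $g=Q(S-y)-\tau$, and put $Y=S-y$.

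*Step 1: if $X$ is new, $X\subseteq W$ and $Q(W)\ge\tau-g/K$, then $W$ is new.*

Otherwise, adding the features of $W\setminus X$ one at a time gives a new set $X'$ such that $X'+y'\subseteq W$ contains some $S'\in L$. The pair $(S',y')$ is critical. Let $s=\tau-Q(X'+y')\le g/K$. Both $S'$ and $X'$ are adequate, so (5) gives $\Delta(S'-y',X'+y')\le Ks$. Thus $Q(S'-y')-\tau\le(K-1)s<g$, contradicting the choice of $g$.

*Step 2: choosing a new set.*

Among new sets containing $Y$, let $X$ minimize $w(X)=\sum_{i\in X}2^i$. Then $X-i$ is inadequate for every $i\in X\setminus Y$. Put
$$\delta=g/(2K^2),\qquad A=\{i\in X\setminus Y:\Delta(X-i,X)>\delta\}.$$
If $A\neq\emptyset$, let $m=\min_{i\in A}\Delta(X-i,X)$. Then $m>\delta$ and $\tau-Q(X)<m$. By (6), $|A|m\le(g+m)/\lambda$, so $|A|\le(2K^2+1)/\lambda\le K^3$.

If $X=Y\cup A$, then $X$ is a candidate with $j=0$, and we are done. Otherwise let $j$ be the largest element of $X\setminus(Y\cup A)$, and put $Z=X-j$. Then $\tau<Q(Z)\le\tau+\delta$.

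Let $W$ be maximal among inadequate sets with $Z\subseteq W\subseteq Z\cup\{1,\dots,j-1\}$, and put $X^*=W+j$. Both $\Delta(Z,W)$ and $\Delta(Z,Z+j)$ are at most $\delta$. By (1),
$$Q(X^*)>\tau-g/(2K).\tag{8}$$
Since $X^*\supseteq X$, Step 1 shows that $X^*$ is new.

*Step 3: the gradient identifies $X^*$ up to index $j$.*

Write $\beta^*=\beta^{X^*}$. For $i\in X^*$, optimality gives $|\nabla_iG(\beta^*)|\le\alpha$.

Suppose that $i<j$ and $i\notin X^*$. The set $W+i$ is adequate, contains $Y$, and satisfies $w(W+i)<w(X)$. It must therefore contain a member of $L$, and so does $X^*+i$. Step 1 gives $Q(X^*+i)<\tau-g/K$. With (8), this yields $\Delta(X^*,X^*+i)>g/(2K)$. By (4),
$$|\nabla_iG(\beta^*)|>\alpha+\sqrt{5g}/K>\alpha+2\theta.$$

*Step 4: approximating the gradient.*

Start at $u=\beta^Y$, where $D(u,\beta^*)\le\Delta(Y,X^*)<2g$ by (8). While some $i$ has $|\nabla_iG(u)-\nabla_iG(\beta^*)|>\theta$, move $u_i$ by $\theta$ against the sign of this difference. By (2), each move reduces $D(u,\beta^*)$ by more than $\theta^2/2>g/(8K^2)$. The process stops within $16K^2$ moves, at a point $u=\beta^Y+\theta z$ with $\|\nabla G(u)-\nabla G(\beta^*)\|_\infty\le\theta$.

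By Step 3, a feature $i\le j$ passes the test in (7) exactly when $i\in X^*$. The features of $X^*$ above $j$ all lie in $Y\cup A$, which is a subset of $X^*$. Hence the new set $X^*$ is a candidate of $S$. ∎

The instances of Theorem 3 have $\lambda\ge1/p$. For quadratic $G$ with rational coefficients, a delay polynomial in both the input length and $1/\lambda$ is therefore impossible unless P = NP.

### 5.3 Related methods

For least squares with orthogonal features, the solutions are the minimal covers of a knapsack constraint, whose enumeration is classical (Lawler et al. 1980). Theorem 4 allows arbitrary correlations once a ridge penalty is present. Hara and Maehara (2017) list lasso solutions in order of objective value, without requiring minimal supports. Pantazis et al. (2017) list some near-optimal solutions inside a reference support.

Bounds like (3) and (4) underlie the analysis of greedy selection of a single set (Das and Kempe 2011; Elenberg et al. 2018). Traversing a graph of solutions is a standard technique (Schwikowski and Speckenmeyer 2002), and Step 4 is an energy argument in the style of Frieze and Kannan (1999).

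## 6 Conclusion

Quantitative local composition suffices to enumerate equivalent feature sets in polynomial time outside a fraction $\eta$ of the thresholds, and the optimal exponent is $\Theta(K\log(1/\eta))$. Exact equivalence can be exponentially hard under the same assumption. For ridge and elastic net models with a fixed ridge penalty, all thresholds admit polynomial delay.

These are complexity results. The exponents are large, the loss is assumed to be evaluated exactly, and we have not tested the algorithms experimentally. It remains open whether the triple logarithm in Corollary 1 is necessary, and whether the delay in Theorem 4 can be reduced to $f(\lambda)\,p^{O(1)}$.
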